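\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sech}{sech}

\title{Loss of diffusion in the random Gauss-Newton method for variational problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The random Gauss-Newton method of Hao, Hong and Jin assembles the gradient and the Gauss-Newton matrix of a Ritz energy from one Monte Carlo batch. We ask which equation it solves when the batch size $N$ is proportional to the number $m$ of modes that the network resolves.

We study $-\Delta v+v=f$ in dimension $d\ge2$, discretized by wide shallow tanh networks with a small damping. For all but countably many limiting ratios $N/m$, the step converges to the solution of $-\dv(A\nabla v)+v=f$, with a deterministic matrix $A$ strictly smaller than the identity. There is a sharp transition: $A$ vanishes for $N/m<1/d$ and is positive definite for $N/m>1/d$. We also determine $A$ to first order in $m/N$. The main tool is a new sampling theorem: the gradient of a bandlimited function is stably determined by its values at Poisson points of any density above $1/d$ times the Nyquist density.
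\end{abstract}

\section{Introduction}

Neural networks are now a common way to discretize elliptic equations. For the Neumann problem
\begin{equation}\label{pde}
-\Delta v+v=f\ \text{ in }\Omega\subset\R^d,\qquad \frac{\partial v}{\partial n}=0\ \text{ on }\partial\Omega,
\end{equation}
the deep Ritz method \cite{EY} minimizes
\[
L(\theta)=\int_\Omega \tfrac12|\nabla u(x;\theta)|^2+\tfrac12u(x;\theta)^2-f(x)u(x;\theta)\,dx .
\]
Gauss-Newton and natural gradient iterations do this with high accuracy \cite{HHJ,MZ}. Hao, Hong and Jin \cite[Section 5.2]{HHJ} also proposed a random variant, in which each step computes both the gradient and the Gauss-Newton matrix from a new batch of points. Their convergence proof sets the fluctuation of these quantities between batches to zero. For the Ritz energy, however, the fluctuation is present even at the exact solution.

We show that this fluctuation changes the equation being solved. Let $d\ge2$, let $m$ be the number of Fourier modes that the network resolves, and let $N/m\to\lambda$. Apart from at most countably many values of $\lambda$, the step converges to the solution of \eqref{pde} with $\Delta$ replaced by $\dv A(\lambda)\nabla$. There are three regimes.
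\begin{itemize}
\item \textbf{No diffusion, $\lambda<1/d$.} Here $A(\lambda)=0$, and the method returns $f$ on the batch.
\item \textbf{Reduced diffusion, $1/d<\lambda<\infty$.} Here $0\prec A(\lambda)\prec I$. The limit is deterministic and solves the wrong elliptic equation.
\item \textbf{Consistency, $\lambda=\infty$.} The method recovers $v$ on the batch, however slowly $N/m$ grows.
\end{itemize}
If the hidden weights fill a cube or a ball, then $A=aI$ with $a(\lambda)=1-1/(d\lambda)+O(\lambda^{-3/2})$.

It is known that quadrature can make the deep Ritz method overfit \cite{La,RTOP}, and the statistical error of the method is bounded in \cite{Lu}. Two earlier results are closest to ours. Taylor and Pardo \cite{TP} showed in one dimension that a \emph{biased} quadrature rule, whose mean weight oscillates periodically, leads to a homogenized equation. Our rule is unbiased, so the averaged loss is exactly $L$ and that mechanism is absent. Gruhlke, Nouy and Trunschke \cite{GNT} pointed out that a natural gradient step based on a least squares projection is biased. They bounded the bias from above when the sampled Gram matrix is close to its mean, which for independent points is guaranteed by $N\gtrsim m\log m$; see also \cite{CDL}. A related effect for sketched matrices is called inversion bias \cite{DLDM}. To our knowledge, neither the limit equation for $N\asymp m$ nor its transition has been identified before.

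The main difficulty is to prove that $A(\lambda)\succ0$ all the way down to $1/d$, where the $dN$ sampled derivatives barely outnumber the $m$ modes. Random points leave arbitrarily large holes. Uniform sampling inequalities therefore fail \cite{BG}, and theorems on derivative sampling with bounded gaps \cite{AGH} do not apply. Moreover, a gradient multiplied by a cutoff is no longer a gradient, which rules out the usual localization. We localize by following a regularized log-determinant as points are added. The rank argument adapts a stationarity idea from secant varieties \cite{Ad,TC}, and the use of integrality to exclude very small singular values is in the spirit of L\"uck \cite{Luck}. Correctors, dual fluxes and bounds of Hashin-Shtrikman type are classical in homogenization \cite{JKO}.

Section \ref{setup} fixes the notation. Section \ref{method} describes the method and computes $m$ for tanh networks. Section \ref{sampling} proves the sampling theorem and studies $A(\lambda)$. Section \ref{conv} proves convergence, Section \ref{examples} gives examples, and Section \ref{concl} concludes. Standard tools are collected in the Appendix.

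\section{Problem setup}\label{setup}

Let $d\ge2$, let $\Omega$ be a bounded connected Lipschitz domain with $|\Omega|=1$, and let $f\in C(\overline\Omega)$. For a symmetric matrix $A\succeq0$, put
\[
\cE_A(w)=\int_\Omega\nabla w\cdot A\nabla w+(w-f)^2\,dx,\qquad Z(A)=\inf_{w\in H^1(\Omega)}\cE_A(w).
\]
If $A\succ0$, the minimizer $v_A$ solves
\begin{equation}\label{eff}
-\dv(A\nabla v_A)+v_A=f\ \text{ in }\Omega,\qquad A\nabla v_A\cdot n=0\ \text{ on }\partial\Omega,
\end{equation}
and $Z(A)=\int_\Omega f(f-v_A)$. Thus $v_I$ solves \eqref{pde}. For $A=0$ we have $Z(0)=0$ and set $v_0=f$.

A batch consists of $N$ independent uniform points $x_i\in\Omega$. We write
\[
\langle g,h\rangle_N=\frac1N\sum_{i=1}^Ng(x_i)\cdot h(x_i),\qquad \cE_N(w)=\|\nabla w\|_N^2+\|w-f\|_N^2 .
\]

Fix a convex body $K=-K\subset\R^d$ with $|K|=1$. The spectrum of a function is the support of its Fourier transform, taken with the characters $e^{2\pi i\xi\cdot x}$. We denote by $\cB(K)$ the real smooth functions of polynomial growth with spectrum in $K$. This class contains the linear functions, and its Nyquist density is $1$. We use the weight and norm
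\[
\omega(x)=e^{-\sqrt{|x|}},\qquad \|F\|_\omega=\sup_{\R^d}\omega|F|,
\]
and note that $\omega(x)\omega(y)\le\omega(x+y)$. The symbols $O_P$ and $o_P$ refer to boundedness and convergence in probability.

\section{Random Gauss-Newton method for the variational problem}\label{method}

\subsection{The step as a minimization problem}

Let $\Phi=\nabla_\theta u(\cdot;\theta)$, and let $L_N$ be the Monte Carlo approximation of $L$ on the batch. The random Gauss-Newton step is
\begin{equation}\label{step}
\theta^+=\theta-(\boldsymbol J_N+\varepsilon I)^{-1}\nabla_\theta L_N(\theta),\qquad
(\boldsymbol J_N)_{jk}=\langle\nabla\Phi_j,\nabla\Phi_k\rangle_N+\langle\Phi_j,\Phi_k\rangle_N .
\end{equation}
The pseudo-inverse step of \cite{HHJ} is the limit $\varepsilon\to0$. We keep a very small damping $\varepsilon>0$; see Remark \ref{rem} for $\varepsilon=0$.

We study the function $\hat u=u(\cdot;\theta)+\Phi\cdot(\theta^+-\theta)$. If only the output layer is trained, $\hat u$ is exactly the next iterate. In general it is the linearized next iterate, so a short step moves the network in the direction $\hat u-u$.

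Since the output layer is linear, $u(\cdot;\theta)=\Phi\cdot c^0$, where $c^0$ lists the output weights padded by zeros. Then \eqref{step} is the normal equation of
\begin{equation}\label{ZN}
Z_N=\min_c\ \big\{\cE_N(\Phi\cdot c)+\varepsilon|c-c^0|^2\big\},
\end{equation}
and $\hat u=\Phi\cdot\hat c$ for the minimizer $\hat c$.

\subsection{The number of resolved modes}

\begin{definition}[Bandwidth]\label{band}
A sequence of pairs $(\Phi,\varepsilon)$ has bandwidth $\ell\to\infty$ if the following hold for every fixed $\delta\in(0,1)$, with uniform $o(1)$ terms.
\begin{itemize}
\item[(B1)] If $\phi$ is real, has spectrum in $(1-\delta)\ell K$, and its Fourier transform has $L^1$ norm at most $\ell^d$, then some $c$ satisfies $\varepsilon|c|^2+\|\Phi\cdot c-\phi\|_{C^1(\overline\Omega)}=o(1)$.
\item[(B2)] If $\varepsilon|c|^2\le1$, then some $\phi\in\cB((1+\delta)\ell K)$ satisfies $\|\Phi\cdot c-\phi\|_{C^1(\overline\Omega)}=o(1)$ and $|\phi|+|\nabla\phi|\le e^{\ell^{1/3}}(1+|x|)$ on $\R^d$.
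\end{itemize}
The number of resolved modes is $m=\ell^d$.
\end{definition}

Consider the network $u(x;\theta)=\sum_{j=1}^Pa_j\tanh(w_j\cdot x+b_j)$ with hidden parameters in
\[
\mathcal P=WK\times[-\beta W,\beta W],\qquad \beta=1+\max_{w\in K,\,x\in\overline\Omega}|w\cdot x| .
\]

\begin{lemma}\label{tanh}
Let $W\to\infty$, $P\le W^C$ and $\varepsilon=e^{-2s}$, where $s/\log W\to\infty$ and $s\le W^{1/3}$. Suppose that every point of $\mathcal P$ is within distance $o(s^{-2})$ of some $(w_j,b_j)$. Suppose also that either only $a$ is trained, or all parameters are trained and $|a|\le W^C$. Then the bandwidth is $\ell=Ws/\pi^2$, so that
\[
m=\Big(\frac{W\log(1/\varepsilon)}{2\pi^2}\Big)^d .
\]
\end{lemma}

\begin{proof}
All powers of $W$ are $e^{o(s)}$. For (B2), truncate
\[
\tanh t=\int_0^\infty\frac{\sin kt}{\sinh(\pi k/2)}\,dk
\]
at $k=2(1+\delta)s/\pi$. The error in $C^2(\R)$ is $O(s^2e^{-(1+\delta)s})$. Substituting the truncation in each component of $\Phi$ gives a function of at most linear growth with spectrum in $(1+\delta)\ell K$. Since $|c|_1\le e^{s+o(s)}$ and $s=o(\ell^{1/3})$, (B2) follows.

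For (B1), let $\xi\in(1-\delta)\ell K$. Write $2\pi\xi=kw$ with $w\in(1-\delta/2)WK$ and $\pi k/2=(1-\delta/2)s$. Then
\[
e^{2\pi i\xi\cdot x}=\frac{\sinh(\pi k/2)}{\pi k}\int_\R e^{-ikb}\sech^2(w\cdot x+b)\,db .
\]
Restrict the integral to $|b|\le(\beta-\frac12)W$ and integrate by parts. Up to an error $O(We^{s-W})$ in $C^1(\overline\Omega)$, the plane wave becomes an integral of tanh neurons against a measure of mass at most $e^{(1-\delta/2)s+o(s)}$. The parameters of these neurons are at a distance of order $W$ from $\partial\mathcal P$.

We replace each such neuron by neurons of the network, using a norming set argument \cite{We}. The neuron and its $x$-gradient are analytic in $(w,b)$ and $O(W)$ on a polydisc of fixed radius, uniformly in $x\in\overline\Omega$. On a small concentric real cube of fixed size, they are therefore within $O(We^{-2s})$ of polynomials of degree $\lceil s\rceil$. By Markov's inequality for polynomials, the maximum of such a polynomial on the cube is at most twice its maximum over the nodes $(w_j,b_j)$ in the cube. By duality, evaluation at the center is a combination of nodal evaluations with $\ell^1$ norm at most $2$. This combination approximates the neuron within $O(We^{-2s})$ in $C^1(\overline\Omega)$.

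Fourier inversion and passage to real parts now give $|c|\le e^{(1-\delta/2)s+o(s)}$, with an error of at most $e^{-s+o(s)}$.
\end{proof}

Independent uniform hidden parameters satisfy the density assumption with probability tending to one if $P\ge(Ws^2)^{d+1}\log^2W$.

\section{Gradient sampling and the effective matrix}\label{sampling}

\subsection{A log-determinant for periodic functions}

Fix $\rho\in(0,2)$ and $\tau>0$. For a large integer $R$, put $Q=[-R/2,R/2)^d$ and $T=2\tau R$. Let $V$ be the space of real $R$-periodic trigonometric polynomials with mean zero and spectrum in $\rho K$, normed by $\|p\|^2=R^{-d}\int_Qp^2$. Then
\[
D:=\dim V=(\rho^d+o(1))R^d,\qquad \|p\|_{C^1}\le CR^{d/2}\|p\| .
\]
At most $h=O(R^{d-1})$ of the frequencies lie in any one hyperplane.

\begin{lemma}\label{rank}
Let $x_1,\dots,x_n$ be independent and uniform in $Q$. If $d(n+d)\le D-h$, then $p\mapsto(\nabla p(x_i))_{i\le n}$ maps $V$ onto $\R^{dn}$ almost surely.
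\end{lemma}

\begin{proof}
Take independent uniform points $y,x_1,x_2,\dots$ on the torus, and set
\[
V_k=\{p\in V:\nabla p(x_i)=0\text{ for }i\le k\},\qquad I_k=\{\nabla p(y):p\in V_k\}.
\]
By analyticity, $\dim I_k$ is almost surely a constant $r_k$. It is the rank gained by adding point number $k+1$, and it is nonincreasing in $k$.

Suppose that $r_k=r_{k+1}<d$. Then $I_k=I_{k+1}$ almost surely, so replacing one of the $k$ points by a new one does not change $I_k$. After $k$ replacements, the subspaces defined by $x_1,\dots,x_k$ and by $x_{k+1},\dots,x_{2k}$ coincide. Since $V$ is translation invariant, they depend only on the respective differences $x_i-y$, and so they are independent. Hence $I_k$ is a deterministic proper subspace.

Let $w\ne0$ be orthogonal to it. By Fubini's theorem, almost surely every $p\in V_k$ satisfies $w\cdot\nabla p\equiv0$, so its spectrum lies in $w^\perp$. Therefore $D-dk\le\dim V_k\le h$.

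If $r_{n-1}<d$, two consecutive terms of $r_{n-1},\dots,r_{n+d-1}$ are equal. This gives $D-h<d(n+d)$, a contradiction.
\end{proof}

Let $G_y:V\to\R^d$ be the map $p\mapsto\nabla p(y)$. For finite $X\subset Q$, let $S_X=\sum_{x\in X}G_x^TG_x$, with quadratic form $S_X(p)=\sum_{x\in X}|\nabla p(x)|^2$. Define
\[
\Psi(X)=\log\det(I+e^TS_X),\qquad \Lambda_X(y)=G_y(e^{-T}I+S_X)^{-1}G_y^T .
\]
The $d\times d$ matrix $\Lambda_X(y)$ decreases as $X$ grows, and
\begin{gather}
\Psi(X\cup\{y\})-\Psi(X)=\log\det(I+\Lambda_X(y)),\qquad 0\preceq\Lambda_X(y)\preceq CR^de^TI,\label{inc}\\
|\nabla p(y)|^2\le\|\Lambda_X(y)\|\,\big(S_X(p)+e^{-T}\|p\|^2\big).\label{chr}
\end{gather}
In particular, adding one point increases $\Psi$ by at most $2dT$ when $R$ is large.

\begin{lemma}\label{det}
Let $n=O(R^d)$. Every set $X$ of $n$ points satisfies $\Psi(X)\le T(\min(dn,D)+o(R^d))$. For independent uniform points,
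\[
\E\Psi(X)=T\big(\min(dn,D)+o(R^d)\big).
\]
\end{lemma}

\begin{proof}
The upper bound holds because $S_X$ has rank at most $\min(dn,D)$ and norm at most $R^C$.

For the lower bound we may discard points and assume $d(n+d)\le D-h$. In the complex Fourier basis, the sampling map is $2\pi i/R$ times the matrix with entries $k_le^{2\pi ik\cdot x_j/R}$. Its rows are indexed by $(j,l)$ and its columns by $k\in\mathbb Z^d$. By Lemma \ref{rank}, some maximal minor $\Delta$ is a nonzero Laurent polynomial with integer coefficients in the variables $e^{2\pi ix_{jl}/R}$. Hence $\E\log|\Delta|\ge0$ by \eqref{mahler}. The Cauchy-Binet formula gives
\[
\Psi(X)\ge dn(T-2\log R)+2\log|\Delta|,
\]
and we take expectations.
\end{proof}

\subsection{Sampling above the critical density}

Let $\Pi$ be a Poisson process of intensity $\lambda$ on $\R^d$.

\begin{lemma}\label{local}
If $\lambda>1/d$, there is $c>0$ with the following property for all large $R$. With probability at least $1-e^{-cR^d}$, every $\phi\in\cB(K)$ satisfies
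\begin{equation}\label{loc}
\sup_{[-1,1]^d}|\nabla\phi|\le e^R\max_{\Pi\cap[-R,R]^d}|\nabla\phi|+e^{-cR}\|\nabla\phi\|_\omega .
\end{equation}
\end{lemma}

\begin{proof}
Choose $\eta>0$ with $1/d+2\eta<\lambda$. Next choose $\delta>0$ with
\[
(1+\delta)^d<1+d\eta,\qquad (1-\delta)^d>\tfrac12,\qquad 200d^2\lambda\delta\le\eta .
\]
Take $\tau$ and $\chi$ from Lemma \ref{cutoff}, and then $r$ from Lemma \ref{remez}. Put $\rho=1+\delta$ and $Q^\circ=(1-\delta)Q$. Divide $Q^\circ$ into congruent cubes $B_1,\dots,B_k$ of side at most $rR$, with $k$ independent of $R$.

Let $X$ consist of $\lfloor(1/d+\eta)R^d\rfloor$ uniform points in $Q$. Let $X_j'$ consist of $n=\lfloor\eta|B_j|\rfloor$ uniform points in $B_j$, all points being independent. By splitting $\Pi$ into two independent processes, we can arrange that it contains all these points except with probability $e^{-cR^d}$. Put
\[
X_0=X\cap Q^\circ,\qquad X_j=X_{j-1}\cup X'_j,\qquad \Delta_j=\Psi(X_j)-\Psi(X_{j-1}).
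\]

\emph{Step 1: some fixed cube contributes little.} We have $d|X|\ge D$ and $\E|X\setminus X_0|\le d\delta\lambda R^d$. Lemma \ref{det} and \eqref{inc} give
\[
\sum_j\E\Delta_j=\E\Psi(X_k)-\E\Psi(X_0)\le3d^2\lambda\delta\,TR^d .
\]
Since $kn\ge\eta R^d/2$, there is a deterministic index $j$ with $\E\Delta_j\le Tn/32$. Moving any one of the $O(R^d)$ points changes $\Delta_j$ by at most $4dT$. As $n\ge cR^d$, McDiarmid's inequality yields
\begin{equation}\label{small}
\mathbb P(\Delta_j\ge Tn/16)\le e^{-cR^d}.
\end{equation}

\emph{Step 2: the samples control half of this cube.} Starting from $X_{j-1}$, insert the points of $X'_j$ one at a time. Call $y\in B_j$ unresolved if the current matrix $\Lambda(y)$ has norm greater than $e^{T/4}$. The unresolved set shrinks as points are inserted. By \eqref{inc}, a point that lands in it increases $\Psi$ by at least $T/4$.

Call an insertion successful if the point lands in the unresolved set, or if that set already has measure less than $|B_j|/2$. Each insertion succeeds with conditional probability at least $1/2$. By Azuma's inequality, at least $n/4$ insertions succeed except with probability $e^{-cR^d}$. If the final unresolved set had measure at least $|B_j|/2$, these successes would force $\Delta_j\ge Tn/16$.

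By \eqref{small}, we conclude that $\|\Lambda_{X_j}\|\le e^{T/4}$ on at least half of $B_j$, except with probability $e^{-cR^d}$. Then \eqref{chr} and Lemma \ref{remez} give
\begin{equation}\label{per}
\sup_{B_j}|\nabla p|\le e^{\tau R/2}S_{X_j}(p)^{1/2}+2e^{-\tau R/2}\|p\|\qquad\text{for all }p\in V.
\end{equation}

\emph{Step 3: removal of periodicity.} Let $\phi\in\cB(K)$, normalized so that $\phi(0)=0$ and $\|\nabla\phi\|_\omega=1$. Let $p$ be the $R$-periodization of $\chi\phi$, minus its mean. Poisson summation shows that $p\in V$. Since $|\phi(x)|\le|x|/\omega(x)$, Lemma \ref{cutoff} gives
\[
\|p\|\le e^{C\sqrt R},\qquad |\nabla p-\nabla\phi|\le e^{-\tau R}\ \text{ on }Q^\circ .
\]
All points of $X_j$ lie in $Q^\circ$, so \eqref{per} implies
\[
\sup_{B_j}|\nabla\phi|\le e^R\max_{\Pi\cap Q}|\nabla\phi|+e^{-\tau R/3}.
\]
Finally, translate the deterministic center of $B_j$ to the origin. This preserves the law of $\Pi$ and changes $\omega$ by a factor of at most $e^{C\sqrt R}$.
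\end{proof}

\begin{theorem}[Sampling Theorem]\label{thm:samp}
Let $d\ge2$ and $\lambda>1/d$. There is a random variable $Y=Y(\Pi)$, with $\mathbb P(Y>e^t)\le Ce^{-ct^d}$ for $t\ge0$, such that almost surely
\begin{equation}\label{samp}
\|\nabla\phi\|_\omega^2\le Y\sup_{y\in\Pi}\omega(y)|\nabla\phi(y)|^2\qquad\text{for all }\phi\in\cB(K).
\end{equation}
In particular, all moments of $Y$ are finite.
\end{theorem}

\begin{proof}
For $z\in\mathbb Z^d$ put $R_z=n+\lceil\log(1+|z|)\rceil$. Fix a large $n_0$. Let $n_*$ be the least $n\ge n_0$ such that, for every $z$, the translate of \eqref{loc} to $z$ holds with $R=R_z$. Since $d\ge2$,
\[
\mathbb P(n_*>n)\le\sum_ze^{-c(n+\log(1+|z|))^d}\le Ce^{-cn^d}.
\]
Take $n=n_*$ and multiply the inequality at $z$ by $\omega(z)$. For its last term use $\omega(z)\omega(x-z)\le\omega(x)$. For its first term use
\[
\omega(z)e^{R_z}\le Ce^{2n_*}\omega(y)^{1/2}\qquad\text{when }|y-z|_\infty\le R_z .
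\]
Taking the supremum over $z$ gives
\[
\|\nabla\phi\|_\omega\le Ce^{2n_*}\sup_{y\in\Pi}\omega(y)^{1/2}|\nabla\phi(y)|+Ce^{-cn_0}\|\nabla\phi\|_\omega .
\]
The left side is finite, so the last term can be absorbed. We take $Y=Ce^{4n_*}$.
\end{proof}

\subsection{The effective matrix}

Write $\mathbb P^0$ for the law of $\Pi\cup\{0\}$ and $\E^0$ for its expectation. A random function $\phi=\phi_\Pi$ is covariant if $\phi_{\Pi-y}(x)=\phi_\Pi(x+y)$.

\begin{definition}[Effective Matrix]
A corrector is a covariant random function in $\cB(K)$ that is bounded by a deterministic constant. The symmetric matrix $A(\lambda)$ is defined by
\[
e\cdot A(\lambda)e=\inf_{\phi\text{ corrector}}\E^0|e+\nabla\phi(0)|^2,\qquad e\in\R^d .
\]
\end{definition}

By dilation, increasing $\lambda$ is equivalent to shrinking $K$. Hence $A(\lambda)$ is nondecreasing and has at most countably many discontinuities.

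Let $\Sigma e$ be the projection of $e$, in $L^2(\mathbb P^0;\R^d)$, onto the orthogonal complement of the vectors $\nabla\phi(0)$. The random matrix $\Sigma$ satisfies $\E^0\Sigma=\E^0\Sigma^T\Sigma=A(\lambda)$. Put $\Sigma(y)=\Sigma(\Pi-y)$ for $y\in\Pi$. Then, almost surely,
\begin{equation}\label{flux}
\sum_{y\in\Pi}\Sigma(y)e\cdot\nabla\zeta(y)=0\quad\text{for all }e\text{ and all Schwartz }\zeta\in\cB(K).
\end{equation}
Indeed, if $\psi(\Pi)$ is bounded, then $\phi(x)=\int\zeta(x-y)\psi(\Pi-y)\,dy$ is a corrector. By \eqref{campbell}, the expectation of $\psi$ times the sum in \eqref{flux} is $\lambda\E^0[\Sigma e\cdot\nabla\phi(0)]=0$. The sum is almost surely a tempered distribution in $\zeta$, so separability gives \eqref{flux} for all $\zeta$ at once.

\begin{lemma}\label{sub}
If $\lambda<1/d$, then $A(\lambda)=0$.
\end{lemma}

\begin{proof}
Fix a unit vector $e$ and $\eta>0$ with $d(\lambda+2\eta)<1$. Let $\delta$ be so small that $\rho=1-\delta$ satisfies $\rho^d>d(\lambda+2\eta)$. Take $\tau$ and $\chi$ from Lemma \ref{cutoff}, and put $Q^\circ=(1-\delta)Q$. In this proof we enlarge $S_X(p)$ by $\sum_{x\in X\setminus Q^\circ}p(x)^2$ and define $\Psi$ and $\Lambda$ accordingly. This only increases $\Psi$. Formula \eqref{inc} remains valid for $y\in Q^\circ$, and it holds with a matrix of order $d+1$ for other $y$.

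Let $\iota_n$ be the expected increase of $\Psi$ caused by the $n$th independent uniform point. It is nonincreasing in $n$ and at most $(d+d\delta+o(1))T$. Put $n_i=\lfloor(\lambda+i\eta)R^d\rfloor$. Lemma \ref{det} gives $\sum_{n\le n_2}\iota_n\ge(dn_2-o(R^d))T$. Subtracting the first $n_1$ terms and using monotonicity, we obtain
\[
\iota_n\ge(d-\delta/\eta-o(1))T\qquad\text{for }n\le n_1 .
\]
Call $x\in X$ free if $x\in Q^\circ$ and $\Lambda_{X\setminus\{x\}}(x)\succeq e^{T/2}I$. If a point of $Q^\circ$ is not free, adding it last increases $\Psi$ by at most $(d-\frac12+o(1))T$. Hence, among $n\le n_1$ uniform points, each fails to be free with probability at most $C\delta+o(1)$. Here $C$ depends only on $d$ and $\eta$.

For a free point $x$, put $X'=X\setminus\{x\}$ and
\[
p_x=(e^{-T}I+S_{X'})^{-1}G_x^T\Lambda_{X'}(x)^{-1}e .
\]
Then $\nabla p_x(x)=e$ and $S_{X'}(p_x)+e^{-T}\|p_x\|^2\le e^{-T/2}$. Thus $\|p_x\|\le e^{\tau R/2}$, and all the other sampled values and gradients of $p_x$ are at most $e^{-\tau R/2}$.

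Now let $X=\Pi\cap Q$. Set $\phi_Q=\chi\sum_{x\text{ free}}p_x$ if $|X|\le n_1$, and $\phi_Q=0$ otherwise. Its spectrum lies in $K$. If $|X|\le n_1$, Lemma \ref{cutoff} shows that $\nabla\phi_Q$ equals $e+o(1)$ at the free points and $o(1)$ at the other points of $X$. The added values $p(x)^2$ are what control the term containing $\nabla\chi$ on $Q\setminus Q^\circ$. Outside $Q$ we have $|\phi_Q|+|\nabla\phi_Q|\le e^{-\tau R}\omega^2$.

Repeat the construction in every cube of the grid generated by $Q$, and sum. The result is bounded by a deterministic constant. Averaging it over all shifts of the grid gives a corrector $\phi$. Cubes with more than $n_1$ points contain a vanishing expected fraction of $\Pi$. Hence Jensen's inequality and \eqref{campbell} give $\E^0|e-\nabla\phi(0)|^2\le C\delta+o(1)$. Let $R\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{theorem}[Threshold Theorem]\label{thm:A}
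We have $A(\lambda)=0$ for $\lambda<1/d$ and $A(\lambda)\succ0$ for $\lambda>1/d$. Moreover, with $M=\int_K\xi\xi^T|\xi|^{-2}d\xi$,
\begin{equation}\label{bounds}
I-\frac M\lambda-\frac{C}{\lambda^{3/2}}I\ \preceq\ A(\lambda)\ \preceq\ \Big(I+\frac M\lambda\Big)^{-1}.
\end{equation}
\end{theorem}

\begin{proof}
The first claim is Lemma \ref{sub}. Write $\|F\|_0^2=\E^0|F(0)|^2$, and let $F=e+\nabla\phi$ for a corrector $\phi$. If $\lambda>1/d$, replace the supremum in \eqref{samp} by a sum. Then H\"older's inequality and \eqref{campbell} give
\begin{equation}\label{mom}
\|F(0)\|_{L^{3/2}(\mathbb P)}\le C\|F\|_0 .
\end{equation}
Since $\E F(0)=e$, this proves $A(\lambda)\succ0$. The constant in \eqref{mom} is uniform for $\lambda\ge1$, because we may apply \eqref{samp} to an independent thinning of $\Pi$ of intensity $1$.

For \eqref{bounds}, let $\psi\in C_c^\infty(2K\setminus\{0\})$ be even with $0\le\psi\le1$. Let $\Gamma$ have Fourier transform $\psi(\xi)\xi\xi^T/|\xi|^2$, and set
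\[
U_q(x)=\lambda^{-1}\sum_{y\in\Pi}\Gamma(x-y)q .
\]
This field has mean zero. Under $\mathbb P^0$ it acquires the additional term $\Gamma(x)q/\lambda$. As $\psi\to1_K$ almost everywhere, the Poisson variance formula and Plancherel's theorem give
\begin{equation}\label{test}
\|e-U_q\|_0^2\to|e-Mq/\lambda|^2+q\cdot Mq/\lambda .
\end{equation}

For the upper bound, let $\psi$ be supported in the interior of $K$. Then $U_q$ is the gradient of a covariant sum of translates of a Schwartz function. Truncate this sum at a high level, and convolve it with a kernel whose Fourier transform lies in $C_c^\infty(K)$ and equals $1$ near the support of $\psi$. This produces correctors whose gradients at $0$ converge to $U_q(0)$ in $L^2(\mathbb P^0)$. The choice $q=(I+M/\lambda)^{-1}e$ in \eqref{test} gives the bound.

For the lower bound we may assume $\lambda\ge1$. Let $|e|=1$, and let $F=\nabla\phi$ for a corrector $\phi$. Take $\psi(\xi)=\psi_1(\xi)-\psi_0(\xi/\delta)$ with smooth cutoffs, where $\psi_1=1$ near $K$ and $\psi_0=1$ near $0$. Since $\phi$ is bounded, $\Gamma*F=F+O(\delta)$. Hence \eqref{campbell} gives
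\[
\E^0[e\cdot F(0)]=\E[U_e(0)\cdot F(0)]+O(\delta).
\]
Let $\kappa$ be an even Schwartz function whose Fourier transform equals $1$ near $3K$, and put $\nu=\lambda^{-1}\sum_{y\in\Pi}\kappa(y)-1$. The product $U_e\cdot F$ is unchanged by convolution with $\kappa$, so \eqref{campbell} also gives
\[
\E[U_e(0)\cdot F(0)]=\E^0[U_e(0)\cdot F(0)]-\E[\nu\,U_e(0)\cdot F(0)].
\]
The variables $\nu$ and $U_e(0)$ are centered, and their cumulants of order $k\ge2$ are $O(\lambda^{1-k})$ uniformly in $\psi$. Their $L^6$ norms are therefore $O(\lambda^{-1/2})$. By \eqref{mom}, the last expectation is $O(\lambda^{-1})\|F\|_0$. Let $\delta\to0$ and $\psi_1\to1_K$, and use \eqref{test} to evaluate $\|U_e\|_0$. We obtain
\[
|\E^0[e\cdot F(0)]|\le b\|F\|_0,\qquad b=\sqrt{e\cdot Me/\lambda}+C/\lambda .
\]
Thus $\|e+F\|_0^2\ge1-b^2$, as required.
\end{proof}

If $K$ has the symmetries of the cube, then $M=I/d$ and $A=aI$. In that case
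\begin{equation}\label{scalar}
a(\lambda)\le\frac{d\lambda}{1+d\lambda},\qquad a(\lambda)=1-\frac1{d\lambda}+O(\lambda^{-3/2}).
\end{equation}
The proof also shows that the density $1/d$ in Theorem \ref{thm:samp} cannot be lowered, since \eqref{samp} implies $A(\lambda)\succ0$.

\section{Convergence analysis}\label{conv}

In this section $(\Phi,\varepsilon)$ has bandwidth $\ell$, and $N/\ell^d\to\lambda\in(0,\infty]$. We write $A(\lambda\pm)$ for the one-sided limits and put $A(\infty)=A(\infty\pm)=I$.

We compare the batch with a Poisson process $\Pi$ of intensity $\lambda'$, rescaled by a factor $\ell'$ comparable to $\ell$. Both the batch and $\Omega\cap(\Pi/\ell')$ can be realized as initial segments of one sequence of uniform points. If $\lambda'\ell'^d/N$ has a limit other than $1$, the set with the smaller expected size is then contained in the other with probability tending to one. We write $\langle\cdot,\cdot\rangle_\Pi$ and $\cE_\Pi$ for sums over $\Omega\cap(\Pi/\ell')$, normalized by $\lambda'\ell'^d$.

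\begin{lemma}\label{upper}
Let $w\in H^1(\Omega)$ and $\gamma>0$. There are random vectors $c^*$ with $\varepsilon|c^*|^2\to0$ such that, with probability tending to one,
\[
\|\Phi\cdot c^*-w\|_N\le\gamma,\qquad \cE_N(\Phi\cdot c^*)\le\cE_{A(\lambda+)}(w)+\gamma .
\]
\end{lemma}

\begin{proof}
By density and the law of large numbers, we may assume that $w$ is a Schwartz function with compact spectrum. If $\lambda=\infty$, apply (B1) to $w$.

Otherwise take $\lambda'>\lambda$ and $\ell'=(1-2\delta)\ell$ with $\lambda'(1-2\delta)^d>\lambda$. Then $\cE_N\le(\lambda'/\lambda)\cE_\Pi$ with probability tending to one. Choose correctors $\phi_l$ at intensity $\lambda'$ such that $e_l+\nabla\phi_l(0)$ is close to $\Sigma e_l$ in $L^2(\mathbb P^0)$. Put
\[
\phi(x)=w(x)+\frac1{\ell'}\sum_{l=1}^d\partial_lw(x)\,\phi_l(\ell'x).
\]
This function is bounded in $L^2(\R^d)$ and eventually has spectrum in $(1-\delta)\ell K$. Its Fourier transform therefore has $L^1$ norm $O(\ell^{d/2})$, and (B1) supplies $c^*$. Uniformly on $\Omega$,
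\[
\phi=w+O(1/\ell),\qquad \nabla\phi=\sum_l\partial_lw\,\big(e_l+\nabla\phi_l(\ell'\cdot)\big)+O(1/\ell).
\]
By \eqref{ergodic}, $\cE_\Pi(\phi)$ converges to a number as close to $\cE_{A(\lambda')}(w)$ as we wish. It remains to take $\lambda'$ close to $\lambda$.
\end{proof}

\begin{lemma}\label{lower}
Let $1/d<\lambda'<\lambda<\infty$, and let $\delta>0$ satisfy $\lambda'(1+2\delta)^d<\lambda$. Let $\phi\in\cB((1+\delta)\ell K)$ depend on the batch in any way, subject to
\[
\cE_N(\phi)\le C,\qquad |\phi|+|\nabla\phi|\le Ce^{\ell^{1/3}}(1+|x|).
\]
\begin{itemize}
\item[(a)] For every open $U\Subset\Omega$ and $\gamma>0$, there is a fixed finite set of smooth functions with the following property. With probability at least $1-\gamma-o(1)$, one of its members $w$ satisfies $\|\phi-w\|_{L^2(U)}+\|(\phi-w)1_U\|_N\le\gamma$.
\item[(b)] We have $\cE_N(\phi)\ge(\lambda'/\lambda)Z(A(\lambda'))-o_P(1)$.
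\end{itemize}
\end{lemma}

\begin{proof}
Put $\ell'=(1+2\delta)\ell$. We work on the event that the batch contains $\Omega\cap(\Pi/\ell')$. There $\cE_N\ge(\lambda'/\lambda)\cE_\Pi$ for large $\ell$.

(a) Choose a connected Lipschitz domain $U'$ with $U\Subset U'\Subset\Omega$. Consider the cells $Q_z=(z+[0,1)^d)/\ell'$, $z\in\mathbb Z^d$, that meet $U'$. Put $\mu_z=\sup_{Q_z}|\nabla\phi|$ and $Y_z=Y(\Pi-z)$. Theorem \ref{thm:samp} gives
\[
\mu_z^2\le CY_z(1+H_z),\qquad H_z=\sum_{x\in\Omega\cap(\Pi/\ell')}\omega(\ell'x-z)|\nabla\phi(x)|^2 .
\]
The term $1$ accounts for the points outside $\Omega$. Their weights are at most $e^{-c\sqrt{\ell(1+|x|)}}$, which dominates the growth of $\nabla\phi$. Since $\ell^{-d}\sum_zH_z\le C$, H\"older's inequality gives, for $1<q<2$,
\[
\|\nabla\phi\|_{L^q(U')}^q\le C\Big(\ell^{-d}\sum_zY_z^{q/(2-q)}\Big)^{1-q/2}=O_P(1).
\]

Choose $q<2<r$ so that $W^{1,q}(U')$ embeds compactly in $L^r(U')$. Let $n_z$ be the number of batch points in $Q_z$. Both $n_z$ and $Y_z$ have bounded moments of all orders, so $\max_zn_zY_z=O_P(\ell)$. Comparing $\phi-w$ with its mean on each cell yields
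\begin{align*}
\|(\phi-w)1_U\|_N^2&\le C\Big(\ell^{-d}\sum_zn_z^{r/(r-2)}\Big)^{1-2/r}\|\phi-w\|_{L^r(U')}^2\\
&\qquad+\frac{C}{\ell^{d+2}}\sum_zn_z\big(\mu_z^2+\|\nabla w\|_\infty^2\big)\\
&\le O_P(1)\|\phi-w\|_{L^r(U')}^2+o_P(1)\big(1+\|\nabla w\|_\infty^2\big),
\end{align*}
where the random factors do not depend on $w$.

First let $w$ be the mean of $\phi$ on $U'$. The Sobolev-Poincar\'e inequality and $\|\phi\|_N\le C$ show that this mean is $O_P(1)$. Hence $\|\phi\|_{W^{1,q}(U')}=O_P(1)$. Now let $w$ range over a sufficiently fine finite smooth $L^r$-net of a large ball of $W^{1,q}(U')$. This proves (a).

(b) Write $A=A(\lambda')$ and $\Sigma=\Sigma(\ell'x)$. Let $g\in C_c^\infty(U;\R^d)$ for some $U\Subset\Omega$. Put $\tilde g=g*\ell^d\kappa_0(\ell\,\cdot)$, with $\kappa_0$ from \eqref{gevrey}. Then $\tilde g$ has spectrum in $\delta\ell K$ and converges to $g$ in $C^1$. Outside $U$, both $\tilde g$ and its gradient are at most $Ce^{-c(\ell(1+|x|))^{2/3}}$.

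Apply \eqref{flux} with $e=e_l$ and $\zeta(y)=(\tilde g_l\phi)(y/\ell')$, and sum over $l$. The points outside $U$ contribute $o_P(1)$, so
\[
\langle\Sigma g,\nabla\phi\rangle_\Pi=-\Big\langle\sum_l\Sigma e_l\cdot\nabla g_l,\phi\Big\rangle_\Pi+o_P(1)=-\langle\dv(Ag),\phi\rangle_\Pi+o_P(1).
\]
For a fixed smooth function in place of $\phi$, the second equality follows from \eqref{ergodic}. It extends to $\phi$ by (a) and the Cauchy-Schwarz inequality.

Put $h=\dv(Ag)$. Completing squares gives
\begin{align*}
\cE_\Pi(\phi)&\ge2\langle\Sigma g,\nabla\phi\rangle_\Pi-\|\Sigma g\|_\Pi^2+2\langle h,\phi-f\rangle_\Pi-\|h\|_\Pi^2\\
&=-\int_\Omega\big(g\cdot Ag+2fh+h^2\big)-o_P(1).
\end{align*}
By \eqref{eff}, $A\nabla v_A$ lies in $H(\dv;\Omega)$ and has zero normal trace. Compactly supported smooth fields are dense in this subspace \cite[Chapter I]{GR}, and $A$ is invertible. We may therefore let $g\to\nabla v_A$ and $h\to v_A-f$ in $L^2$. The deterministic term then tends to $Z(A)$.
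\end{proof}

\begin{theorem}[Convergence Theorem]\label{main}
Let $d\ge2$. Suppose that $(\Phi,\varepsilon)$ resolves $m\to\infty$ modes in the sense of Definition \ref{band}, that $\varepsilon|c^0|^2\to0$, and that $N/m\to\lambda\in(0,\infty]$.
\begin{itemize}
\item[(i)] For every $\lambda$,
\[
Z(A(\lambda-))-o_P(1)\le\langle f,f-\hat u\rangle_N\le Z(A(\lambda+))+o_P(1).
\]
\item[(ii)] If $\lambda=\infty$ or $A$ is continuous at $\lambda$, then
\[
\|\hat u-v_{A(\lambda)}\|_N\to0\quad\text{and}\quad\varepsilon|\hat c|^2\to0\qquad\text{in probability}.
\]
If in addition $1/d<\lambda<\infty$, then $\hat u\to v_{A(\lambda)}$ in $L^2_{\rm loc}(\Omega)$ in probability.
\end{itemize}
\end{theorem}

\begin{proof}
Testing \eqref{ZN} with $c=0$ shows that $Z_N$ and $\varepsilon|\hat c|^2$ are bounded by a deterministic constant. Testing the normal equation with $\hat c$ gives
\[
Z_N=\langle f,f-\hat u\rangle_N-\varepsilon(\hat c-c^0)\cdot c^0=\langle f,f-\hat u\rangle_N+o(1).
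\]
It therefore suffices to prove (i) for $Z_N$. The upper bound follows from Lemma \ref{upper}.

The lower bound is trivial for $\lambda\le1/d$. For $1/d<\lambda<\infty$, (B2) gives a function $\phi$ as in Lemma \ref{lower} with $\|\hat u-\phi\|_{C^1(\overline\Omega)}\to0$. Apply part (b) and let $\lambda'\uparrow\lambda$. Here we use that $Z$ is continuous on positive definite matrices.

For $\lambda=\infty$, split the batch into groups of size $N_0=\lfloor\lambda_0m\rfloor$, discard the remainder, and minimize separately on each group. This gives $\E Z_N\ge(1-o(1))\E Z_{N_0}$. Letting $\lambda_0\to\infty$ and using \eqref{bounds}, we get $\liminf\E Z_N\ge Z(I)$. Since $Z_N$ is bounded and at most $Z(I)+o_P(1)$, it converges to $Z(I)$ in probability.

For (ii), put $A=A(\lambda)$, so that $Z_N\to Z(A)$. Choose $w\in H^1(\Omega)$ with $\|w-v_A\|_{L^2}<\gamma$ and $\cE_A(w)\le Z(A)+\gamma$. Take $c^*$ from Lemma \ref{upper}. Since \eqref{ZN} is quadratic,
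\[
\|\hat u-\Phi\cdot c^*\|_N^2+\varepsilon|\hat c-c^*|^2\le\cE_N(\Phi\cdot c^*)+\varepsilon|c^*-c^0|^2-Z_N\le2\gamma+o_P(1).
\]
As $\gamma$ is arbitrary, the first two claims follow. The last follows from Lemma \ref{lower}(a), because $\|(w-v_A)1_U\|_N\to\|w-v_A\|_{L^2(U)}$ for each of the finitely many functions $w$ appearing there.
\end{proof}

\begin{remark}\label{rem}
Let $f$ be nonconstant. By \eqref{bounds}, $Z(A(\lambda+))<Z(I)$ for every finite $\lambda$. Hence $\|\hat u-v_I\|_N\to0$ in probability if and only if $\lambda=\infty$, with no exceptional ratios. Likewise, $\|\hat u-f\|_N\to0$ for every $\lambda<1/d$ and for no $\lambda>1/d$.

Removing the damping can only decrease $Z_N$. So the pseudo-inverse step is also inconsistent for finite $\lambda$, and it also returns $f$ on the batch for $\lambda<1/d$.
\end{remark}

\section{Examples}\label{examples}

We apply Theorem \ref{main} to the tanh networks of Lemma \ref{tanh}, taking $\lambda$ to be a continuity point of $A$.

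\begin{example}[Training the output layer]
Start from $a=0$ and iterate \eqref{step} on the output weights, with an independent batch at each step.
\end{example}

The conclusion $\varepsilon|\hat c|^2\to0$ is the hypothesis needed for the next step. By conditioning and induction, the $k$th iterate converges to $v_{A(\lambda)}$ in the sense of Theorem \ref{main}(ii) for every fixed $k\ge1$. Drawing new batches does not remove the error.

For instance, take the two-dimensional test problem of \cite{HHJ}, with $\Omega=(0,1)^2$ and $v=\cos(2\pi x)\cos(2\pi y)$. Let the hidden weights be uniform in $[-W/2,W/2]^2$. The limit is
\[
v_{A(\lambda)}=\frac{1+8\pi^2}{1+8\pi^2a(\lambda)}\,v .
\]
By \eqref{scalar}, its amplitude is more than $9\%$ too large for $\lambda\le5$ and more than $49\%$ too large for $\lambda\le1$. For $\lambda<1/2$ it is too large by a factor of about $80$.

\begin{example}[Training all parameters]
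Let $u_*$ be a global minimizer of $\cE_N(u(\cdot;\theta))+\varepsilon|a|^2$ over $a\in\R^P$ and $(w_j,b_j)\in\mathcal P$. Assume that $P\le W^C$ is large enough for some family of $P$ neurons to satisfy the density condition of Lemma \ref{tanh}.
\end{example}

Then $u_*$ also converges to $v_{A(\lambda)}$ in the same sense. To see this, join the neurons of $u_*$ to one fixed dense family, and consider \eqref{ZN} for the resulting linear model with $c^0=0$. Lemma \ref{upper} uses only the fixed family. Property (B2) holds uniformly over $\mathcal P$, and Lemma \ref{lower} allows any dependence on the batch. The proof of Theorem \ref{main} therefore applies to the joined model.

The objective value of $u_*$ lies between the minima of the joined model and the fixed model, and both minima tend to $Z(A(\lambda))$. By the quadratic identity, $u_*$ is within $o_P(1)$ of the joined minimizer in $\|\cdot\|_N$. For $1/d<\lambda<\infty$, Lemma \ref{lower}(a) then gives convergence in $L^2_{\rm loc}(\Omega)$.

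\section{Conclusions}\label{concl}

When the batch is proportional to the number of resolved modes, the random Gauss-Newton step solves an elliptic problem with less diffusion than the one posed. The diffusion vanishes below $dN=m$ and is nondegenerate above it. For hidden weights filling a cube or a ball, the relative loss is $m/(dN)$ to first order. For tanh networks, $m$ grows with the size of the hidden weights and with $\log(1/\varepsilon)$, so a more accurate linear solve calls for a larger batch.

Several questions remain open. We have not proved that $A(\lambda)$ is continuous, nor determined its behavior at $1/d$. We have not analyzed infinitely many iterations at a fixed network size. Finally, our argument needs $d\ge2$ and a sharp effective band edge, and it does not cover the ReLU$^k$ networks used in the experiments of \cite{HHJ}.

\appendix
\section{Appendix}

We use the following standard facts.

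If $\Delta$ is a nonzero Laurent polynomial in $k$ variables with integer coefficients, then Jensen's formula, applied one variable at a time, gives
\begin{equation}\label{mahler}
\int_{[0,1]^k}\log|\Delta(e^{2\pi it_1},\dots,e^{2\pi it_k})|\,dt\ge0 .
\end{equation}

For a Poisson process of intensity $\lambda$, the Campbell-Mecke formula and the ergodic theorem \cite[Chapters 12 and 13]{DV} state that
\begin{gather}
\E\sum_{y\in\Pi}H(y,\Pi-y)=\lambda\int_{\R^d}\E^0H(y,\Pi)\,dy,\label{campbell}\\
\frac1{\lambda\ell^d}\sum_{y\in\Pi\cap\ell\Omega}g(y/\ell)\,h(\Pi-y)\to\E^0h\int_\Omega g\quad\text{in probability as }\ell\to\infty.\label{ergodic}
\end{gather}
Here $H$ is nonnegative or integrable, $g\in C(\overline\Omega)$ and $h\in L^1(\mathbb P^0)$.

For every $\delta>0$, squaring the Fourier transform of an even Gevrey bump of order $4/3$ gives a function $\kappa_0\ge0$ with spectrum in $\delta K/2$ and
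\begin{equation}\label{gevrey}
\int\kappa_0=1,\qquad \kappa_0+|\nabla\kappa_0|\le Ce^{-|x|^{2/3}} .
\end{equation}

\begin{lemma}\label{cutoff}
For every $\delta\in(0,1)$ there is $\tau\in(0,1)$ with the following property. For all large $R$, some Schwartz function $\chi\in\cB(\delta K)$ satisfies $|\chi|+|\nabla\chi|\le C$ on $\R^d$ and
\[
|\chi-1|+|\nabla\chi|\le e^{-2\tau R}\ \text{ on }(1-\delta)Q,\qquad |\chi|+|\nabla\chi|\le e^{-2\tau R}\omega^2\ \text{ outside }Q .
\]
\end{lemma}

\begin{proof}
Multiply $\kappa_0$ by $\prod_{l=1}^d\big(\sin(\gamma x_l/R)/(\gamma x_l/R)\big)^{2R}$, and normalize the product to a function $\kappa$ of integral one. The normalizing constant tends to $1$. For a small fixed $\gamma$, the spectrum of $\kappa$ lies in $\delta K$. For some $\tau\in(0,1)$,
\[
\kappa+|\nabla\kappa|\le Ce^{-3\tau R-|x|^{2/3}}\qquad\text{when }|x|_\infty\ge\delta R/4 .
\]
Take $\chi=\kappa*1_{(1-\delta/2)Q}$. Points of $(1-\delta)Q$ are at sup-distance at least $\delta R/4$ from the complement of $(1-\delta/2)Q$. A point $x\notin Q$ is at sup-distance at least $\delta|x|_\infty/2$ from $(1-\delta/2)Q$. Integrating the tail bound proves the claims.
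\end{proof}

\begin{lemma}\label{remez}
For every $\tau>0$ there is $r>0$ with the following property for all large $R$. Let $F$ be a bounded vector field with spectrum in $2K$, let $B$ be a cube of side at most $rR$, and let $E\subset B$ satisfy $|E|\ge|B|/2$. Then
\[
\sup_B|F|\le e^{\tau R/4}\sup_E|F|+e^{-\tau R}\|F\|_\infty .
\]
\end{lemma}

\begin{proof}
The inequality of Brudnyi and Ganzburg \cite{BrG} states that a real polynomial $p$ of degree $n$ satisfies $\sup_B|p|\le(4d|B|/|E|)^n\sup_E|p|$. Put $\gamma=\tau/(4\log8d)$. For a unit vector $e$, apply the inequality to the Taylor polynomial of $e\cdot F$ of degree $n=\lfloor\gamma R\rfloor$ at the center of $B$. By Bernstein's inequality, the remainder on $B$ is at most
\[
\frac{(CrR)^{n+1}}{(n+1)!}\|F\|_\infty .
\]
For small $r$ this is at most $e^{-2\tau R}\|F\|_\infty$, which proves the lemma.
\end{proof}

\end{document}
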